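# The Limits of Asymptotic Smoothing: Nonconvex Lipschitz Losses in One-Hidden-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex Lipschitz losses with a penalty $\kappa\|\theta\|_1$ on the output layer, the *energy gap* of a one-hidden-layer ReLU network is known to vanish as the width $m$ grows. We ask how much of this survives without convexity. Take networks with biases, inputs uniform on $[0,1]^d$, and any nonconvex regression loss that is nonnegative, Lipschitz, and a nondecreasing function of the absolute residual. For small $\kappa$ and all sufficiently large $m$, we prove that the worst-case gap over label laws on a fixed, sufficiently large interval is (i) $\Theta(\sqrt\kappa)$ if $d=1$, and (ii) $\Theta(1)$ if $d\ge2$, even between global minimizers. We also treat nonconvex, nonincreasing Lipschitz margin losses satisfying a properness condition, including the focal loss and squared error after a sigmoid. For input densities below a sufficiently large constant, their worst-case gap at large width tends to zero with $\kappa$ exactly when $d=1$.

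**Keywords:** ReLU networks, loss landscape, energy gap, nonconvex losses, lower bounds

## 1 Introduction

Widening a network can remove the barriers between its solutions. Freeman and Bruna (2017) established this for one-hidden-layer ReLU networks with quadratic loss. Baturin (2026a,b) extended it to convex Lipschitz losses with an $\ell_1$ penalty, and the first of these papers asks whether its assumptions can be relaxed. The natural next class consists of Lipschitz losses that are not convex. It includes the Tukey, Welsch and Cauchy losses of robust regression, and the focal loss of classification.

On a finite sample, a nonconvex loss can create a barrier for a trivial reason: the prediction at one input must pass between two wells. With a continuous input law this reason disappears, because predictions can change on one small region at a time. One might therefore expect that a wide network with a weak penalty has almost no barriers, whatever the loss. We show that this is correct for scalar inputs and false in every higher dimension.

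**Contributions.** Our networks have biases, and the loss classes are defined in Section 2.

1. **The exact order of the gap in regression.** Fix a nonconvex residual loss, uniform inputs and a sufficiently large label bound, and let $\kappa$ be small. The worst-case gap is $\Theta(\sqrt\kappa)$ for $d=1$ and $m\ge C\kappa^{-3/2}$. It is $\Theta(1)$ for $d\ge2$ and $m\ge C\kappa^{-1/2}$ (Theorem 9). Thus, among residual losses, the vanishing-gap theorem holds exactly for the convex ones.

2. **Global minimizers and fixed distributions.** The constant barrier uses a label law that depends on $\kappa$ but not on $m$. If it may also depend on $m$, both endpoints can be global minimizers (Theorem 5). For $d\ge2$ and any prescribed rate tending to zero, a single distribution has gaps above that rate along a sequence $\kappa_k\to0$ (Theorem 6).

3. **Classification.** For every nonconvex proper margin loss and $d\ge2$, there are input laws of uniformly bounded density with a constant gap at all small $\kappa$ and large $m$. For $d=1$ and bounded density, the gap at large width tends to zero with $\kappa$ (Theorem 10).

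The lower bounds come from an economy of scale. In the plane, $k$ lines can have on the order of $k^2$ crossings. We choose labels for which the risk can be lowered profitably only where the network bends in two directions. The gain is then at most quadratic in $\|\theta\|_1$, while the penalty is linear. A large network pays for itself, but every path to it passes through smaller networks that do not.

## 2 Preliminary

**Network model.** For $x\in[0,1]^d$ the output is
$$f(x)=\sum_{i=1}^m\theta_i\,(a_i\cdot x+b_i)_+ ,\qquad w_i=(a_i,b_i)\in S^d .$$
This is the model of Baturin (2026a) applied to the input $(x,1)$. We write $\vartheta=(W,\theta)\in(S^d)^m\times\mathbb R^m$, and call neuron $i$ *active* if $\theta_i\neq0$.

**Loss function and regularization.** The loss $\mathcal L(y,u)$ is nonnegative and $L$-Lipschitz in $u$. For $(X,Y)\sim P$ and $\kappa>0$, put
$$R(f)=\mathbb E\,\mathcal L(Y,f(X)),\qquad F(\vartheta)=R(f)+\kappa\|\theta\|_1 ,$$
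and assume $R(0)<\infty$. We consider two classes.

- A *residual loss* is $\mathcal L(y,u)=\rho(u-y)$, with $\rho$ even and nondecreasing on $[0,\infty)$.
- A *margin loss* is $\mathcal L(y,u)=\ell(yu)$, with $y\in\{\pm1\}$ and $\ell$ nonincreasing. We call it *proper* if every real number is the unique minimizer of $p\,\ell(u)+(1-p)\,\ell(-u)$ for some $p\in(0,1)$.

**Energy gap.** The gap between $\vartheta^A$ and $\vartheta^B$ is
$$\inf_\gamma\max_{t\in[0,1]}F(\gamma(t))-\max\{F(\vartheta^A),F(\vartheta^B)\},$$
where $\gamma$ ranges over continuous paths joining them. Its supremum over all pairs of width $m$ is $\epsilon_m(P,\kappa)$.

**Elementary moves.** Rows of inactive neurons can be moved at no cost. We use two further moves, both from Freeman and Bruna (2017) and Baturin (2026b).

*Merging.* Cover $S^d$ by $k$ caps of radius $O(k^{-1/d})$. Move each row to the center of a cap containing it, and transfer the weights of equal rows to one neuron. This leaves at most $k$ active neurons. Along the path the $\ell_1$ norm never exceeds its initial value, and the output changes by at most $C_dk^{-1/d}\|\theta\|_1$.

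*Mixing.* Suppose that networks $f,g$ have at most $m/2$ active neurons each. Relocate the neurons of $f$ to slots that $g$ does not use, by copying each row and transferring its weight. Then install the rows of $g$ and interpolate the output weights. Along this path the output is $(1-s)f+sg$, and the $\ell_1$ norm is the same convex combination of the two norms.

These moves give the known result for convex losses. An endpoint with $\kappa\|\theta\|_1>R(0)$ can be shrunk to zero without exceeding its initial energy. Merging and mixing then yield, for $m\ge2$,
$$\epsilon_m(P,\kappa)\le C_d\,L\,R(0)\,\kappa^{-1}m^{-1/d}\qquad\text{if the loss is convex.}\tag{1}$$

**Clipping.** A problem is *$(M,\omega)$-clippable* if, for almost every label $y$,
$$\mathcal L(y,u')\le\mathcal L(y,u)+\omega\quad\text{whenever } M\le u'\le u\ \text{ or }\ u\le u'\le -M .$$
A residual loss with $|Y|\le M$ is $(M,0)$-clippable. A margin loss is $(M,\ell(M)-\inf\ell)$-clippable for every $M>0$.

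Let $\bar f$ be $f$ clipped to $[-M,M]$. For $s\in[0,1]$, clippability gives
$$R\big((1-s)f+s\bar f\big)\le R(f)+\omega .\tag{2}$$
Since $|s\bar f|\le sM$, it follows that
$$F(W,(1-s)\theta)\le F(W,\theta)+\omega+s\,(LM-\kappa\|\theta\|_1).\tag{3}$$
Shrinking both endpoints to zero shows that $\epsilon_m\le\omega+LM$.

**Notation.** We set $\psi(u)=\min\{u^2,1\}$ and write $|U|$ for Lebesgue measure. When $d>2$, a subset of $[0,1]^2$ is identified with its product with $[0,1]^{d-2}$.

## 3 Lipschitz Nonconvex Loss: A Barrier at Every Large Width

In this section $d\ge2$. We first show that, on most small squares, a network of small norm is nearly affine along some direction. The counting step is the two-strip estimate used by Córdoba (1977) for the Kakeya problem.

**Lemma 1 (Few squares bend in every direction)** *Let $f(x)=\sum_i\theta_i(a_i\cdot x+b_i)_+$ on $\mathbb R^2$, with $\|a_i\|\le1$. Consider finitely many closed squares $Q$ of side $h$ with disjoint interiors. There are directions $v_Q$ and numbers $e_Q\ge0$ with*
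$$\sum_Qe_Q^2\le h^2\|\theta\|_1^2$$
*such that, on every segment in $Q$ parallel to $v_Q$, the function $f$ is within $e_Q$ of the affine interpolant of its endpoint values.*

**Proof** Put $c_i=|\theta_i|\|a_i\|$. Neurons with $c_i=0$ are constant, and every other neuron has a kink line. Let $s_{ij}$ be the absolute sine of the angle between lines $i$ and $j$, and let $I_Q$ index the lines meeting $Q$. Neurons outside $I_Q$ are affine on $Q$, so we take $e_Q=0$ if $I_Q$ is empty. Otherwise define
$$s_Q=\min_{j\in I_Q}\sum_{i\in I_Q}c_is_{ij},$$
and take $v_Q$ parallel to a minimizing line $j$.

Along this direction, neuron $i$ has at most one slope jump, of size $c_is_{ij}$. On a segment of length at most $\sqrt2h$, it therefore deviates from its interpolant by at most $\sqrt2h\,c_is_{ij}/4$. So we may take $e_Q=\sqrt2h\,s_Q/4$.

Since $s_Q\le\sum_{j\in I_Q}c_j$,
$$s_Q^2\le\sum_{j\in I_Q}c_js_Q\le\sum_{i,j\in I_Q}c_ic_js_{ij}.$$
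A square meeting two nonparallel lines lies in the intersection of two strips of width $2\sqrt2h$. This intersection has area $8h^2/s_{ij}$, so there are at most $8/s_{ij}$ such squares. Hence $\sum_Qs_Q^2\le8\|\theta\|_1^2$, which proves the claim. ■

Let $h=1/N$ and $0<\delta\le1/16$. Divide $[0,1]^2$ into squares of side $h$, and let $S_h$ be the union of the discs of radius $\delta h$ about their centers.

**Lemma 2 (Small networks cannot concentrate on the discs)** *For every network and every union $U$ of grid squares,*
$$\int_{U\cap S_h}\psi(f)\le256\,\delta\int_U\psi(f)+h^4\|\theta\|_1^2 .$$

**Proof** By fixing the remaining coordinates we may assume $d=2$. Let $I$ be a chord of a grid square $Q$ that is parallel to $v_Q$ and meets its disc. Then $|I|\ge h/2$, so $|I\cap S_h|\le4\delta|I|$.

Let $g$ be the affine interpolant of $f$ on $I$. On at least a quarter of $I$ we have $|g|\ge\frac12\max_I|g|$. Thus $\max_I\psi(g)\le16|I|^{-1}\int_I\psi(g)$. Because $\sqrt\psi$ is 1-Lipschitz, $\psi(u)\le2\psi(u')+2(u-u')^2$. Applying this twice gives
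$$\max_I\psi(f)\le\frac{64}{|I|}\int_I\psi(f)+66e_Q^2 .$$
Integrating over the chords,
$$\int_{Q\cap S_h}\psi(f)\le256\,\delta\int_Q\psi(f)+66\pi\delta^2h^2e_Q^2 .$$
Now sum over $Q$, using $66\pi\delta^2\le1$ and Lemma 1. ■

The next lemma is where nonconvexity enters.

**Lemma 3 (Two label laws)** *Let $\rho$ define a nonconvex residual loss. There are symmetric laws $\nu_0,\nu_1$ on an interval $[-M_0,M_0]$, and constants $K\ge c_0>0$, such that the even functions $V_j(u)=\int(\rho(u-y)-\rho(y))\,d\nu_j(y)$ satisfy*
$$V_0\ge c_0\psi,\qquad V_1\ge(c_0-K)\psi,\qquad \min V_1=V_1(t_*)=-v$$
*for some $t_*,v>0$.*

**Proof** Since $\rho$ is Lipschitz and nonconstant, $\rho'(a)>0$ for some $a>0$. Let $\nu_0$ be uniform on $[-a,a]$. Then
$$V_0'(u)=\frac{\rho(a+u)-\rho(|a-u|)}{2a}.$$
This is nonnegative for $u\ge0$, and at least $\rho'(a)u/(2a)$ for small $u\ge0$. Hence $V_0\ge c_0\psi$ for some $c_0>0$.

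A continuous nonconvex function violates midpoint convexity, so $\rho(c+t)+\rho(c-t)<2\rho(c)$ for some $c,t$. For small $s>0$, the same holds for the moving average $\rho_s$ of $\rho$ over $[-s,s]$. Let $\nu_1$ be the equal mixture of the uniform laws on $[c-s,c+s]$ and $[-c-s,-c+s]$. Then
$$V_1(u)=\tfrac12\big(\rho_s(c+u)+\rho_s(c-u)\big)-\rho_s(c).$$
The derivative $\rho_s'$ is $(L/s)$-Lipschitz, so $V_1(u)\ge-Lu^2/(2s)$. Also $V_1\ge-\rho_s(c)$. These two bounds give $K$.

Finally, $V_1(t)<0=V_1(0)$, and $V_1$ is nondecreasing on $[M_0,\infty)$. It therefore attains a negative minimum at some $t_*>0$. ■

For the rest of the section, fix
$$\delta=\frac{c_0}{256K},\qquad \mu=\frac{\pi\delta^2v}{4}.$$

**Lemma 4 (Cost of fitting all discs)** *For every square $U\subset[0,1]^2$ and $\eta>0$ there is $A<\infty$ with the following property. For every $h=1/N$, some network with at most $A/h$ neurons and $\|\theta\|_1\le A/h^2$ is within $\eta$ of $t_*\mathbf 1_{U\cap S_h}$ in $L^1$.*

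**Proof** Choose 1-periodic trigonometric polynomials $H$, and then $\chi$, with
$$\|H-t_*\mathbf 1_{S_1}\|_2+\|\chi-\mathbf 1_U\|_2\|H\|_2\le\eta/2 .$$
By Cauchy–Schwarz, $\chi(x)H(Nx)$ is within $\eta/2$ of the target in $L^1$. It is a sum of sinusoids with frequencies $O(N)$, whose number and amplitudes are bounded independently of $N$.

In every term, replace the cosine by one fixed periodic piecewise linear function, close enough to add an error of at most $\eta/2$. On the unit square, each term becomes an affine function with coefficients $O(N)$ plus $O(N)$ hinges with slope jumps $O(N)$. The affine function is a difference of two neurons. Each kink line is within $\sqrt2$ of the origin, so normalizing its row multiplies the weight by at most $\sqrt3$. ■

**Theorem 5 (A constant energy gap)** *For every nonconvex residual loss there are $c,C,\kappa_0,M_0>0$ such that the following holds for all $d\ge2$ and $0<\kappa\le\kappa_0$. In both parts, $X$ is uniform on $[0,1]^d$ and $|Y|\le M_0$.*

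*(i) There is one distribution such that, for every $m\ge C\kappa^{-1/2}$, we have $\min F\le F(0)-c$, and every path from the zero network to a point of lower energy reaches $F(0)+c$.*

*(ii) For every $m\ge C\kappa^{-1/2}$, there is a distribution with two global minimizers whose gap is at least $c$.*

**Proof**

*Step 1: The gain is at most quadratic.* For $\tau\in[0,1]$, give $Y$ the conditional law $\nu_0$ outside $S_h$ and $(1-\tau)\nu_0+\tau\nu_1$ on $S_h$. Write $F_\tau$ for the objective and $V_\tau=(1-\tau)V_0+\tau V_1$. For any union $U$ of grid squares, Lemmas 2 and 3 and the choice of $\delta$ give
$$\int_{U\setminus S_h}V_0(f)+\int_{U\cap S_h}V_\tau(f)\ \ge\ c_0\int_U\psi(f)-K\int_{U\cap S_h}\psi(f)\ \ge\ -Kh^4\|\theta\|_1^2 .\tag{4}$$
Put $b=h^2\|\theta\|_1$ and $\beta=\kappa/h^2$. Taking $U=[0,1]^2$, we obtain at every width
$$F_\tau(\vartheta)-F_\tau(0)\ge\beta b-Kb^2 .\tag{5}$$

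*Step 2: A profitable network.* Take $A$ from Lemma 4 with $U=[0,1]^2$ and $\eta=\mu/L$. For $\kappa\le\kappa_0=\mu/A$, let $N=\lfloor\sqrt{\mu/(A\kappa)}\rfloor$. Then
$$\mu/(4A)\le\beta\le\mu/A .$$
When $\tau=1$, the function $t_*\mathbf 1_{S_h}$ has risk $R(0)-4\mu$. The network of Lemma 4 has $O(\kappa^{-1/2})$ neurons and satisfies
$$F_1(\vartheta)-F_1(0)\le-4\mu+\mu+\beta A\le-2\mu .$$

*Step 3: Every path crosses the barrier.* By (5), a point of energy below $F_\tau(0)$ has $b>\beta/K$. Any path from zero to the set $\{b\ge\beta/K\}$ passes through $b=\beta/(2K)$. There, the energy exceeds $F_\tau(0)$ by at least
$$\frac{\beta^2}{4K}\ge\frac{\mu^2}{64A^2K}.$$
Taking $\tau=1$ proves (i).

*Step 4: Equalizing the two minima.* Fix $m$ and set
$$\phi(\tau)=\min\{F_\tau(\vartheta)-F_\tau(0):\ b\ge\beta/K\}.$$
Since $F_\tau\ge\kappa\|\theta\|_1$, the minimum can be restricted to one compact set for all $\tau$. It is therefore attained and continuous in $\tau$. We have $\phi(0)>0$ because $V_0\ge0$, and $\phi(1)<0$ by Steps 2 and 3.

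Choose $\tau$ with $\phi(\tau)=0$. By (5), both the zero network and a point attaining $\phi(\tau)$ are global minimizers. Step 3 bounds their gap. ■

The barrier lies on a level set of $\|\theta\|_1$, so permuting neurons does not avoid it. The labels in Theorem 5 depend on $\kappa$. Combining many scales shows that fixing the distribution does not restore any rate.

**Theorem 6 (No rate for a fixed distribution)** *Let $d\ge2$, fix a nonconvex residual loss, and let $r(\kappa)\to0$ as $\kappa\to0$. There are a distribution $P$, with uniform inputs and $|Y|\le M_0$, and a sequence $\kappa_k\to0$ such that*
$$\liminf_{m\to\infty}\epsilon_m(P,\kappa_k)\ge r(\kappa_k)\qquad\text{for every }k .$$

**Proof** Take disjoint dyadic squares $U_1,U_2,\ldots$. We will choose dyadic scales $h_k$, smaller than the side of $U_k$, with $h_{k+1}\le h_k/2$. Labels have law $\nu_1$ on the sets $T_k=U_k\cap S_{h_k}$ and law $\nu_0$ elsewhere.

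Take $A_k$ from Lemma 4 with $U=U_k$ and $\eta=\mu|U_k|/L$. Set
$$\beta_k=\frac{\mu|U_k|}{A_k},\qquad \Delta_k=\frac{\beta_k^2}{8K},\qquad \kappa_k=\beta_kh_k^2 ,$$
enlarging $A_k$ so that $\Delta_k\le\mu|U_k|$.

Given $h_1,\dots,h_{k-1}$, universal approximation gives a network $\vartheta^k$ within $\Delta_k/(4L)$ of $t_*\mathbf 1_{T_1\cup\dots\cup T_{k-1}}$ in $L^1$. Choose $h_k$ so small that
$$\kappa_k\le1/k,\qquad \kappa_k\|\theta^k\|_1\le\Delta_k/4,\qquad r(\kappa_k)\le\Delta_k/2 .$$
This defines $P$.

Fix $k$ and use the penalty $\kappa_k$. Put $E=R(0)-4\mu\sum_{j<k}|U_j|$ and $b=h_k^2\|\theta\|_1$. Apply (4) on each $U_j$ with $j\ge k$, and use $V_0\ge0$ and $V_1\ge-v$ elsewhere. This gives
$$F(\vartheta)\ge E+\beta_kb-2Kb^2 .$$
The network $\vartheta^k$ has energy at most $E+\Delta_k/2$, and $b\le\Delta_k/(4\beta_k)<\beta_k/(4K)$.

Add to it the network of Lemma 4 for $T_k$. The result has energy at most
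$$E-4\mu|U_k|+2\mu|U_k|+\Delta_k/2<E,$$
so it has $b>\beta_k/(2K)$. At any width containing both networks, a path between them crosses $b=\beta_k/(4K)$, where $F\ge E+\Delta_k$. Their gap is therefore at least $\Delta_k/2$. ■

## 4 Asymptotic Landscape Smoothing on the Line

For $d=1$ the penalty is essentially local, so one solution can replace another a short interval at a time. All functions in this section are continuous and piecewise linear on $[0,1]$, with finitely many kinks. Define
$$J(g;U)=\sum_{t\in U\cap(0,1)}\sqrt{1+t^2}\;|g'(t+)-g'(t-)|,\qquad J(g)=J(g;[0,1]).$$
A unit row with its kink at $t$ has $|a|=(1+t^2)^{-1/2}$. Hence every network satisfies $J(f)\le\|\theta\|_1$. Part (i) below is an approximate converse, in the spirit of Savarese et al. (2019).

Partition $[0,1]$ into $N$ equal intervals, called *cells*. A *run* of a union of cells is a maximal block of consecutive cells in it.

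**Lemma 7 (Realizing and cutting a bounded function)** *Let $|g|\le M$.*

*(i) If $g$ has $k$ kinks, it is realized by at most $k+3$ neurons with $\|\theta\|_1\le J(g)+5M$.*

*(ii) Let $U$ be a union of cells with $k$ runs. There is a function $g^U$ with $|g^U|\le M$ that vanishes outside $U$ and agrees with $g$ on all but $2k$ cells of $U$. It has at most $4k$ new kinks, and*
$$J(g^U)\le J(g;U)+24kMN .$$

**Proof** We use the mean value theorem in the following form: the average slope over an interval lies between the two one-sided slopes at some interior point.

(i) Choose $t\in(0,1)$ and a number $p$ between $g'(t-)$ and $g'(t+)$ with $|p|\le2M$. The affine function $g(t)+p(x-t)$ is realized by the rows $(1,0)$ and $(0,1)$ at cost at most $5M$. Add right-facing hinges for the kinks to the right of $t$, and left-facing hinges for those to the left. At $t$ use one of each, with coefficients $g'(t+)-p$ and $p-g'(t-)$. The hinges cost exactly $J(g)$.

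(ii) On a run of one cell, set $g^U=0$. For a longer run starting at $a$, choose $t\in(a+\frac1{2N},a+\frac1N)$ such that some $p$ with $|p|\le4MN$ lies between the one-sided slopes at $t$. On $[a,t]$, interpolate linearly from $0$ to $g(t)$.

This piece has absolute slope at most $2MN$. So the jump at $a$ is at most $2MN$, and the jump at $t$ grows by at most $6MN$. The added cost is at most $8\sqrt2MN\le12MN$. Treat the right end in the same way. ■

**Theorem 8 (Energy gap for scalar inputs)** *Let $d=1$, let $X$ have density at most $D$, and suppose the problem is $(M,\omega)$-clippable. For $0<\kappa\le1$ and $m\ge C_0\kappa^{-3/2}$,*
$$\epsilon_m(P,\kappa)\le2\omega+CM\sqrt\kappa .$$
*Here $C_0$ is absolute and $C$ depends only on $L$ and $D$. The loss need not be convex.*

**Proof** Let $\lambda$ be the larger endpoint energy, and take $N=\lceil\kappa^{-1/2}\rceil$ cells. The constant $C$ may increase from line to line. Steps 1 and 2 are applied to each endpoint.

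*Step 1: Freeing neurons.* If $\kappa\|\theta\|_1>LM$, shrink $\theta$ to zero. By (3), this costs at most $\omega$. Otherwise merge to $\lceil\kappa^{-3/2}\rceil$ neurons, which costs at most $CM\sqrt\kappa$. Call the result $\vartheta$ and its output $f$.

Every function constructed below has $O(\kappa^{-3/2})$ kinks, with an absolute constant. So Lemma 7(i) and mixing are available once $C_0$ is large enough.

*Step 2: Making the output bounded.* Clipping can increase $J$, so we also remove the cells where $f$ crosses $\pm M$ steeply.

An *excursion* is a component of $\{|f|>M\}$. An *end* of an excursion is an endpoint at which $|f|=M$. Its *steepness* is the absolute slope of $f$ on the side of the excursion. Put
$$A=(6LD+48)M,\qquad \Pi=A/\sqrt\kappa .$$
Mark an end if its excursion has no other end; there are at most two of these. Also mark every remaining end of steepness greater than $\Pi$, and let $n$ be their number. Let $U$ be the union of the cells containing no marked end.

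Consider an excursion $(a,a')$ with two ends, of steepness $p$ and $q$. The slopes at these ends have opposite signs, so the kinks inside contribute at least $\sqrt{1+a^2}\,(p+q)$ to $J(f)$. Clipping deletes these kinks, and increases the absolute jumps at the ends by at most $p$ and $q$.

The function $\sqrt{1+t^2}$ is 1-Lipschitz. Each unmarked end therefore has net cost at most $\Pi(a'-a)$. Each of the $n$ steep ends lies outside $U$ and gives a net saving of at least $\Pi$. Excursions are disjoint, so
$$J(\bar f;U)\le J(f)+(2-n)\Pi .$$

The set $U$ omits at most $n+2$ cells and has at most $n+3$ runs. Hence $g=\bar f^{\,U}$ differs from $\bar f$ on at most $3(n+3)$ cells. Using Lemma 7(ii), $1/N\le\sqrt\kappa$ and $\kappa N\le2\sqrt\kappa$, we get
$$LD\int|g-\bar f|+\kappa J(g)\le\kappa J(f)+(2-n)A\sqrt\kappa+(n+3)A\sqrt\kappa\le\kappa\|\theta\|_1+5A\sqrt\kappa .$$
Realize $g$ by Lemma 7(i) and mix $f$ with $g$. By (2), the energy on this path is at most
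$$R(f)+\omega+sLD\int|g-\bar f|+(1-s)\kappa\|\theta\|_1+s\kappa\big(J(g)+5M\big)\le F(\vartheta)+\omega+CM\sqrt\kappa .$$

We have now reached functions $g^A,g^B$ bounded by $M$. The energies so far, and the values $R(g)+\kappa J(g)$ of both functions, are at most $\lambda'=\lambda+2\omega+CM\sqrt\kappa$.

*Step 3: Replacing cells in cyclic order.* For the $j$-th cell $I_j$, put
$$E_j(g)=\mathbb E\big[\mathcal L(Y,g(X))\mathbf 1_{X\in I_j}\big]+\kappa J(g;I_j).$$
Subtract their mean from the numbers $E_j(g^B)-E_j(g^A)$. If we list the cells cyclically, starting just after a maximal partial sum of this centered sequence, all its partial sums become nonpositive. This is the cycle-lemma argument (Dvoretzky and Motzkin, 1947).

Let $U_k$ consist of the first $k$ cells in this order. Then
$$\sum_{I_j\subset U_k}E_j(g^B)+\sum_{I_j\not\subset U_k}E_j(g^A)\le\Big(1-\frac kN\Big)\sum_jE_j(g^A)+\frac kN\sum_jE_j(g^B)\le\lambda'.$$
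Define $g_k=(g^B)^{U_k}+(g^A)^{[0,1]\setminus U_k}$, so that $|g_k|\le M$. The two sets have at most three runs in total. By Lemma 7(ii),
$$R(g_k)+\kappa J(g_k)\le\lambda'+CM\sqrt\kappa .$$

Consecutive members of $g^A,g_0,\dots,g_N,g^B$ differ on at most 13 cells. Any convex combination of two consecutive members thus has risk within $26LDM/N$ of the risk of each. Realize them by Lemma 7(i) and mix them in turn. The energy stays at most $\lambda'+CM\sqrt\kappa$. ■

We can now state the full result for regression. Let $G_m(\kappa)$ be the supremum of $\epsilon_m(P,\kappa)$ over all distributions with $X$ uniform on $[0,1]^d$ and $|Y|\le M$.

**Theorem 9 (Exact order of the worst-case gap)** *Fix a residual loss. If it is convex, then $G_m(\kappa)\to0$ as $m\to\infty$ for every $\kappa>0$. If it is nonconvex and $M\ge M_0$, there are $c,C>0$ such that, for all sufficiently small $\kappa$,*
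$$c\sqrt\kappa\le G_m(\kappa)\le C\sqrt\kappa\qquad\text{if } d=1\text{ and } m\ge C\kappa^{-3/2},$$
$$c\le G_m(\kappa)\le LM\qquad\text{if } d\ge2\text{ and } m\ge C\kappa^{-1/2}.$$

**Proof** By (1), (3) and Theorems 5 and 8, only the lower bound for $d=1$ remains. Let $Y\sim\nu_1$ be independent of $X$. The one-neuron constant networks $\pm t_*$ have energy $R(0)-v+\kappa t_*$.

Every path between them contains a network with $f(0)=0$. Put $B=\|\theta\|_1$ for this network. Then $|f(x)|\le Bx$, so $V_1(f(x))\ge-v/2$ whenever $2LBx\le v$. Consequently
$$F-(R(0)-v)\ge\frac v2\min\Big\{1,\frac v{2LB}\Big\}+\kappa B\ge\min\Big\{\frac v2,\ v\sqrt{\kappa/L}\Big\}.$$
Subtracting $\kappa t_*$ proves the claim. ■

## 5 Classification

Let $\sigma(u)=1/(1+e^{-u})$. Suppose $\ell=\varphi\circ\sigma$, where $\varphi$ is strictly convex and $\varphi'<0$ on $(0,1)$. Then $\ell$ is proper: the conditional risk is strictly convex in $\sigma(u)$, and $p$ can be chosen to make any given point critical. Three Lipschitz examples are:

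- squared error after a sigmoid, $(1-\sigma)^2$;
- generalized cross-entropy, $(1-\sigma^q)/q$ with $0<q<1$ (Zhang and Sabuncu, 2018);
- the focal loss, $-(1-\sigma)^q\log\sigma$ with $q\ge1$ (Lin et al., 2017).

The first two are bounded and nonconstant, hence nonconvex in $u$. For the third, $\ell(u)+u$ tends to zero from below as $u\to-\infty$, which is impossible for a convex function.

Binary labels do not provide the symmetric laws of Lemma 3. The gain now has a linear term, and we must match that term against the penalty with a nearly sharp constant.

**Theorem 10 (Nonconvex margin losses)** *Let $\ell$ be a nonconvex proper margin loss.*

*(i) There are $c,C,D,\kappa_0>0$ with the following property. For every $d\ge2$ and $0<\kappa\le\kappa_0$, some distribution with input density at most $D$ satisfies $\epsilon_m(P,\kappa)\ge c$ for all $m\ge C\kappa^{-1/2}$.*

*(ii) For $d=1$ and every $D$, we have $\epsilon_m(P,\kappa)\to0$ as $\kappa\to0$, uniformly over $m\ge C_0\kappa^{-3/2}$ and distributions with input density at most $D$.*

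**Proof** Part (ii) is Theorem 8 with $M=\kappa^{-1/4}$. For (i) we work in the plane. Any further coordinates are independent and uniform, and the estimates apply to each planar slice.

*Step 1: A point with increasing returns.* By nonconvexity, $\ell$ exceeds its chord somewhere on an interval $[u_1,u_2]$. The difference between $\ell$ and this chord is positive, with positive derivative, on a set of positive measure. Choose $u_*$ in this set such that $\ell$ is also differentiable at $-u_*$.

Put $T=u_2-u_*$ and $\Gamma(t)=\ell(u_*)-\ell(u_*+t)$. Then $\Gamma(T)>\Gamma'(0)T$. Since $\Gamma$ is nondecreasing, there are $\alpha,\eta,t_0>0$ with
$$\Gamma(T)=(\alpha+6\eta)T,\qquad \Gamma(t)\le\alpha t_+\ \text{ for } t\le2t_0 .$$
Also $\Gamma\le\ell(u_*)$ everywhere.

Let $p$ correspond to $u_*$ in the definition of properness, and let $V(t)\ge0$ be the excess conditional risk at $u_*+t$. By differentiability, $V(t)=o(|t|)$. We claim that
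$$V(t)\ge V(s)>0\qquad\text{for } t\ge s>0 .\tag{6}$$
Normalize the conditional risks as $\ell(-u)+\lambda\ell(u)$, and let $\lambda,\lambda'$ correspond to $u_*,u_*+s$. Adding the two strict optimality inequalities gives $\lambda'>\lambda$. The risk for $\lambda$ is thus the risk for $\lambda'$ plus the nondecreasing function $-(\lambda'-\lambda)\ell$. On $[u_*+s,\infty)$ both summands are minimized at the left endpoint, which proves (6).

*Step 2: The distribution.* Choose an integer $q\ge1$ and $0<r\le1/2$ with
$$(\alpha+3\eta)(1+1/q)\sqrt{1+r^2}\le\alpha+4\eta .$$
Then set, in this order,
$$K=\max\Big\{\frac{32q\,\ell(u_*)}{t_0^2},\frac\eta T\Big\},\quad \Delta=\frac{\eta^2}{4K},\quad s=\min\Big\{t_0,\frac\Delta{4\alpha}\Big\},\quad w=\frac{6\ell(u_*)}{V(s)} .$$
Since $V(t)=o(|t|)$, there is $0<\xi\le1/4$ with $\alpha\xi\le\eta$ and
$$LT\xi+\frac{2w}\xi V(T\xi)\le\eta T .\tag{7}$$

Let $N$ be a multiple of $q$ and put $h=r/(2N)$. Around each center $(2ih,2jh)$, with $1\le i\le N$ and $1\le j\le N/q$, place the $\ell_1$ ball of radius $h$. These $N^2/q$ *diamonds* are squares of side $\sqrt2h$ with disjoint interiors. The *core* of a diamond consists of the points at $\ell_1$ distance at most $\xi h$ from its center. Its *rim* consists of the points at distance between $(1-\xi)h$ and $h$.

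Give the cores a constant density of total mass one, and give the rims $w$ times that density. The total mass is $\Lambda=1+w(2-\xi)/\xi$. Dividing by $\Lambda$ defines the input law. Its density is bounded independently of $N$, because $Nh$ is constant. The label is $+1$ on the cores, and $+1$ with probability $p$ on the rims.

Put
$$b=\frac{h\|\theta\|_1}{4N},\qquad \beta=\frac{8N^2\Lambda\kappa}r,\qquad \mathcal E=\Lambda\big(F-R(u_*)\big),$$
so that the penalty contributes $\beta b$ to $\mathcal E$. For small $\kappa$ we can choose $N=\Theta(\kappa^{-1/2})$ with $\alpha+2\eta\le\beta\le\alpha+3\eta$. Below, $o(1)$ refers to $\kappa\to0$ and is uniform in the network.

*Step 3: A bound for every network.* Apply Lemma 1 to the diamonds, and call $Q$ *bad* if $e_Q>t_0$. Since $\sum e_Q^2\le2h^2\|\theta\|_1^2=32N^2b^2$, the fraction of bad diamonds is at most $32qb^2/t_0^2$. Their cores lower $\mathcal E$ by at most $Kb^2$.

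Call a rim point *high* if $f\ge u_*+s$ there. A line through a core meets it in length at most $2\xi h$, and meets its rim in two segments of length at least $\xi h/\sqrt2$ each. Call a core point *blocked* if one of these segments is entirely high, either for the horizontal line through the point or for the line in direction $v_Q$.

By Fubini's theorem, the blocked points have at most six times the area of the high points. By (6) and the choice of $w$, the excess loss on the rims is at least the gain at the blocked points.

Now let $x$ be an unblocked core point of a diamond that is not bad. In direction $v_Q$, it lies between two points where $f<u_*+s$. Hence $f(x)\le u_*+s+t_0$. Setting $g(x)=(f(x)-u_*-s)_+$, we have
$$g(x)\le t_0,\qquad \Gamma(f(x)-u_*)\le\alpha s+\alpha g(x).$$
Set $g=0$ at all other core points.

Fix a row of diamonds and an offset within the core. This gives $N$ points $x_1,\dots,x_N$ on a horizontal line. If $g(x_i)>0$, then on each side of $x_i$, inside its diamond and within distance $h'=(1+\xi)h$, there is a point where $f<u_*+s$. So the slope along the line is at least $g(x_i)/h'$ somewhere on the left, and at most $-g(x_i)/h'$ somewhere on the right.

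The slope has total variation at most $\|\theta\|_1$. Summing these alternations, and allowing for the first and the last, gives
$$4\sum_ig(x_i)-2t_0\le h'\|\theta\|_1 .$$
The average of $g$ over the cores is therefore at most $(1+\xi)b+t_0/(2N)$. Collecting terms,
$$\mathcal E\ge\big(\beta-\alpha(1+\xi)\big)b-Kb^2-\alpha s-o(1)\ge\eta b-Kb^2-\Delta/4-o(1).\tag{8}$$

*Step 4: The endpoints.* The one-neuron constant network $u_*$ has $b=o(1)$ and $\mathcal E=o(1)$. For the second endpoint take
$$H(x)=u_*+T\Big(1-\operatorname{dist}(x_1/h,2\mathbb Z)-\operatorname{dist}(x_2/h,2\mathbb Z)\Big),$$
where $x_1,x_2$ now denote coordinates. On each diamond, $H-u_*$ is a pyramid of height $T$ that vanishes on the boundary.

On the support of the data, $H$ is realized by $2N-1$ vertical hinges, $2N/q-1$ horizontal hinges, and an affine function with coefficients $O(1/h)$. Each hinge has slope jump $2T/h$ and lies within $r$ of the origin. This network has $O(\kappa^{-1/2})$ neurons and
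$$T-o(1)\le b\le T(1+1/q)\sqrt{1+r^2}+o(1).$$
It gains at least $\Gamma(T)-LT\xi$ on the cores and loses at most $(2w/\xi)V(T\xi)$ on the rims. By (7),
$$\mathcal E\le-(\alpha+6\eta)T+\eta T+(\alpha+4\eta)T+o(1)<0 .$$

Every path between the endpoints crosses $b=\eta/(2K)\le T/2$. There, (8) gives $\mathcal E\ge3\Delta/4-o(1)$. For small $\kappa$ the gap is at least $\Delta/(2\Lambda)$. ■

## 6 Related Work

The closest results are those of Freeman and Bruna (2017) and Baturin (2026a,b). The last of these gives a fixed-level gap of order $m^{-1/d}$ for convex Lipschitz losses. For finite samples and convex losses, Nguyen (2019) and Kim et al. (2025) obtain exact connectivity once the width exceeds the sample size.

Venturi et al. (2019) and Kuditipudi et al. (2019) construct spurious valleys or disconnected minimizers from data chosen for the given width. Huang et al. (2026) find suboptimal local minima of the square loss at every width for one target, without asserting a loss barrier. Theorem 5(i) gives a barrier that is uniform in both the width and the penalty. By (1), no convex Lipschitz loss can have such a barrier.

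For nonconvex losses, Auer et al. (1995) construct many local minima of a single neuron on finite data, while Mei et al. (2018) prove benign landscapes for well-specified linear predictors. Chamon et al. (2023) show that atomless distributions restore strong duality for nonconvex learning problems in function space. That hidden convexity is what suggests a small gap at weak regularization.

Rezaei and Wojtowytsch (2026) also exploit the fact that shallow networks fold along entire lines. Their "energy gap" is a difference between infima over two function classes, rather than a barrier along paths. The scale $\sqrt\kappa$ in Section 4 is the familiar cost of an interface in a double-well energy (Modica and Mortola, 1977).

## 7 Discussion and Limitations

Our lower bounds are worst-case statements, and their constants are small and depend on the loss. They obstruct continuous paths, but do not say how often a training algorithm meets the obstruction.

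The constant barriers use data with structure at scale $\sqrt\kappa$. Theorem 6 excludes every universal rate for fixed distributions when $d\ge2$. We do not know whether one fixed distribution with uniform inputs and bounded labels can keep a constant gap as $\kappa\to0$.

In classification, the input density is bounded but not uniform. We do not determine the exact rate for $d=1$, and the lower bound does not cover improper losses such as the ramp loss.

## 8 Conclusion

Among Lipschitz residual losses and proper margin losses, convexity is exactly the condition under which width closes the energy gap for every distribution and every positive penalty. For nonconvex residual losses with uniform inputs and a sufficiently large label bound, weakening the penalty closes the worst-case gap at the rate $\sqrt\kappa$ on the line. From dimension two onward, that gap stays of constant order.
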